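\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\vD}{\boldsymbol{\Delta}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{A One-Step Proof of the Replay-Gradient Error and Margin Stability Theorem for Class-aware Latent Attention Replay}}
\author{Claude}
\date{Autonomous unpublished manuscript}

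\begin{document}
\maketitle

\begin{abstract}
Replay-based class-incremental learning estimates the gradient of an earlier class from a few stored samples, so the rule that selects these samples controls both the bias and the variance of the estimate.
For the selection rule of Class-aware Latent Attention Replay (CLAR), Mahanty, Jin, and Zeng determined the limiting mean-squared error of this estimate and bounded the resulting deviation of the classification margin.
Their proof represents the whole buffer history by rejection sampling, conditions on the replacement schedule, and derives an exact error formula from the survival of the initial entries.
We prove the same theorem by examining a single buffer update.
The squared error equals its claimed limiting mean plus two sums, and the $n$-th arrival multiplies the expectations of these sums by $1-\bar h/n$ and $1-2\bar h/n$, where $\bar h$ is the mean of the admission gate.
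Both expectations tend to zero because the harmonic series diverges.
The proof uses no auxiliary lemma and no description of the distribution of the buffer, and it gives the critical per-class capacity by a short induction.
\end{abstract}

\section{Introduction}\label{sec:intro}

A diagnosis model deployed in the Manufacturing Industrial Internet has to learn new hazard classes while keeping only a small memory of the earlier ones \cite{mahanty2026clar}.
In replay-based Class-Incremental Learning (CIL), the stored samples of a class stand in for that class during training.
Their average loss gradient, the \textit{replay gradient}, estimates the gradient of the class, and an error in this estimate moves the fitted decision boundary.

Class-Balancing Reservoir Sampling (CBRS) \cite{chrysakis2020online} selects uniformly within each class.
Class-aware Latent Attention Replay (CLAR), due to Mahanty, Jin, and Zeng \cite{mahanty2026clar}, multiplies the admission probability by a gate computed from an Attention Leverage Score (ALS), which gives the rule ALS-CBRS.
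Their main theorem \cite[Theorem~1]{mahanty2026clar} concerns a class with $q$ slots.
It states that the mean-squared error of the replay gradient is $V/q$ under CBRS and tends to $\tilde V/q+\|\vd\|^2$ under ALS-CBRS, where $V$ and $\tilde V$ are the gradient variances without and with gating and $\vd$ is the bias caused by the gate.
It also bounds the mean-squared deviation of the classification margin in terms of this error.

The proof in \cite{mahanty2026clar}, which is the only earlier one known to us, reaches the error statements through two lemmas and four stages.
(i)~The buffer process is rewritten, by rejection sampling, in terms of independent replacement times, slot choices, and reweighted samples.
(ii)~The slots are made independent by conditioning on the entire replacement schedule.
(iii)~Three slot moments are evaluated from the survival probabilities of one and of two initial entries.
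(iv)~These moments are assembled into an exact error formula, whose bias coefficient is identified with the second moment of the fraction of replaced slots and then passed to the limit.

We replace these four stages by one conditional expectation.
The key idea is to split the squared error into terms to which an admitted sample contributes zero on average.
In expectation, overwriting a slot then just deletes the terms that involve it.
This paper makes three contributions.
\begin{itemize}
\item We prove \cite[Theorem~1]{mahanty2026clar} in full, under its original assumptions, from the effect of a single arrival.
\item We obtain the critical-capacity result \cite[Corollary~1]{mahanty2026clar}, including its claim for every finite stream length, by induction on the same recursion.
\item We observe that the argument also gives the limiting error for arbitrary initial contents and for dependent arrivals with matching conditional moments.
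\end{itemize}

Section~\ref{sec:related} places the argument among earlier work, and Section~\ref{sec:method} sets up the model and outlines the proof.
Section~\ref{sec:theory} states and discusses the results, Section~\ref{sec:conclusion} closes the paper, and the Appendix contains the complete proofs.

\section{Related Work}\label{sec:related}

\subsection{Reservoir Sampling for Replay}
Reservoir sampling \cite{vitter1985random} maintains a uniform subset of a stream and is a standard memory update for experience replay \cite{chaudhry2019tiny}.
Later rules balance the classes \cite{chrysakis2020online} or take the loss of the stored samples into account \cite{buzzega2020rethinking}.
The analysis of ALS-CBRS in \cite{mahanty2026clar} identifies the law of the admitted samples by the rejection method \cite{vonneumann1951various}.
The model and both results in Section~\ref{sec:theory} come from \cite{mahanty2026clar}.
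So does the idea of centering the gradients at their gated mean before expanding the square, which appears in the proof of Lemma~2 there.
Our contribution is to group the resulting terms so that their expectations obey closed one-step recursions, which makes it unnecessary to evaluate them.

\subsection{Decompositions on Product Spaces}
Our grouping is the Hoeffding, or Efron--Stein, decomposition \cite{hoeffding1948class,efron1981jackknife} of a quadratic statistic, taken with respect to the gated distribution.
It is well known that the components of this decomposition are eigenfunctions of the operator that resamples a random coordinate; see \cite[Chapter~8]{odonnell2014analysis}.
This fact motivates the proof.
We need only its one-coordinate and two-coordinate cases, and we verify each in one line.

\subsection{Stability of Sample Average Approximation}
Under strong convexity, the distance between an empirical minimizer and the population minimizer is at most the gradient error divided by the curvature; see, e.g., \cite[Lemma~6]{milz2023sample}.
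The margin bound in \cite{mahanty2026clar} follows from this standard argument.
We keep that short step and write it out for completeness.

\section{Methodology}\label{sec:method}

Section~\ref{sec:setting} recalls the idealized model of \cite{mahanty2026clar}, and Section~\ref{sec:overview} explains how we analyze it.

\subsection{Problem Setting}\label{sec:setting}

We fix a stored class $c$ and an output class $c'$ and omit most class subscripts, so that $q$, $n$, $\pi$, and $h$ stand for $q_c$, $N_c$, $\pi_c$, and $h_c$ of \cite{mahanty2026clar}.
Vector norms are Euclidean.

\textit{Stream and buffer.}
The arrivals $x_1,x_2,\dots$ are independent with a common law $\pi$.
A sample $x=(z,y)$ consists of a latent representation $z\in\mathbb{R}^d$ and a binary label vector $y$.
A \textit{gate} is a fixed measurable function $h$ of the sample with values in $[0,1]$ and mean $\bar h=\E_\pi h>0$.
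The buffer has $q\ge1$ slots, which initially hold $x_1,\dots,x_q$.
For $n>q$, arrival $x_n$ is admitted with probability $(q/n)h(x_n)$ and, if admitted, overwrites a uniformly chosen slot; both choices use fresh randomness.
CBRS is the case $h\equiv1$, and ALS-CBRS is the case
\[
h(x)=\tanh\big(\tfrac12\operatorname{ALS}_c(z)\big),\qquad
\operatorname{ALS}_c(z)=\sqrt{\|\mathbf{A}_c^{\top}\diag(\vv_c)z\|^2+\varepsilon\|\diag(\vv_c)z\|^2},
\]
with fixed attention parameters $(\mathbf{A}_c,\vv_c)$ and $\varepsilon>0$.
Everything below holds for every gate.
The \textit{gated distribution} $\tilde\pi$ is given by $d\tilde\pi=(h/\bar h)\,d\pi$.

\textit{Objectives.}
Fix a matrix $\mathbf{A}\in\mathbb{R}^{d\times d}$ and a class weight $w\ge0$.
Let $\psi(z)=z\odot(\mathbf{A}z)$, where $\odot$ is the entrywise product, and let $\sigma(s)=1/(1+e^{-s})$.
The loss of an attention vector $\vv$ and its gradient are
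\begin{align}
\ell(\vv;x)&=-w\,y_{c'}\log\sigma\big(\vv^{\top}\psi(z)\big)-(1-y_{c'})\log\Big(1-\sigma\big(\vv^{\top}\psi(z)\big)\Big),\notag\\
\nabla\ell(\vv;x)&=(w\,y_{c'}+1-y_{c'})\Big(\sigma\big(\vv^{\top}\psi(z)\big)-y_{c'}\Big)\psi(z).\label{eq:grad}
\end{align}
For buffer contents $b_1,\dots,b_q$ and a fixed, convex, twice differentiable function $\Omega$, put
\[
\J(\vv)=\E_\pi\ell(\vv;x)+\Omega(\vv),\qquad
\hat\J(\vv)=\frac1q\sum_{i=1}^q\ell(\vv;b_i)+\Omega(\vv).
\]
We write $\vv^\star$ for a minimizer of $\J$ and $\hat\vv$ for a minimizer of $\hat\J$.

\textit{Gradient statistics.}
With $\vg(x)=\nabla\ell(\vv^\star;x)$, define
\[
\begin{gathered}
\vm=\E_\pi\vg,\qquad \tilde\vm=\E_{\tilde\pi}\vg,\qquad
\vd=\tilde\vm-\vm=\Cov_\pi(\vg,h)/\bar h,\\
V=\E_\pi\|\vg-\vm\|^2,\qquad \tilde V=\E_{\tilde\pi}\|\vg-\tilde\vm\|^2 .
\end{gathered}
\]
The replay gradient is $\bar\vg=q^{-1}\sum_i\vg(b_i)$, and its error after $n\ge q$ arrivals is $\Err(n)=\E\|\bar\vg-\vm\|^2$.
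For $h\equiv1$ we denote this error by $\Err^{\mathrm{CBRS}}(n)$.

\subsection{Overview of the Proof}\label{sec:overview}

Expanding the square writes $\|\bar\vg-\vm\|^2$ as the constant $\tilde V/q+\|\vd\|^2$ plus terms that involve one slot or two slots.
We arrange that each such term averages to zero when any one of its slots receives a draw from $\tilde\pi$.
Arrival $n$ overwrites a given slot with probability $\bar h/n$, so it multiplies the expectation of a one-slot term by $1-\bar h/n$ and that of a two-slot term by $1-2\bar h/n$.
For every gate, these expectations therefore tend to zero, whatever their initial values.
For CBRS, they are zero from the start.

\section{Theoretical Analysis of ALS-CBRS}\label{sec:theory}

The next two statements are Theorem~1 and Corollary~1 of \cite{mahanty2026clar}.
Appendices~\ref{app:thm} and~\ref{app:cor} prove them without using any result of that paper.

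\subsection{Replay-Gradient Error and Margin Stability}

\begin{theorem}[Replay-gradient error and margin stability]\label{thm:main}
Assume $\E_\pi\|z\|^4<\infty$. Then
\begin{equation}
\lim_{n\to\infty}\Err(n)=\frac{\tilde V}{q}+\|\vd\|^2,
\qquad
\Err^{\mathrm{CBRS}}(n)=\frac Vq\quad\text{for all }n\ge q.
\label{eq:limit}
\end{equation}
Assume in addition that the minimizers $\vv^\star$ and $\hat\vv$ are interior and that, for a constant $\mu>0$, almost surely $\nabla^2\hat\J\succeq\mu\mathbf{I}$ along the segment joining them.
Fix a test sample $(z_*,y_*)$ and a threshold $\tau$, and define the margin $\gamma(\vv)=(2y_{*,c'}-1)(\vv^{\top}\psi(z_*)-\tau)$. Then
\begin{equation}
\E\big(\gamma(\hat\vv)-\gamma(\vv^\star)\big)^2\le\frac{\|\psi(z_*)\|^2}{\mu^2}\,\Err(n).
\label{eq:margin}
\end{equation}
This includes CBRS, for which $\Err(n)=\Err^{\mathrm{CBRS}}(n)$.
\end{theorem}

\begin{corollary}[Critical capacity]\label{cor:qstar}
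Let the assumptions of Theorem~\ref{thm:main} hold for the gate $h$ and for CBRS, with the same $\mu$.
For $\vd\neq\mathbf{0}$, the number
\begin{equation}
q^\star=\frac{V-\tilde V}{\|\vd\|^2}=1-\frac{\Cov_\pi\big(h,\|\vg-\vm\|^2\big)}{\bar h\|\vd\|^2}
\label{eq:qstar}
\end{equation}
separates two regimes.
\begin{enumerate}[label=(\roman*)]
\item For $q<q^\star$, we have $\Err(n)<\Err^{\mathrm{CBRS}}(n)$ at all $n>q$, so gating strictly lowers the bound in Eq.~\eqref{eq:margin} unless $\psi(z_*)=\mathbf{0}$.
\item For $q>q^\star$, we have $\Err(n)>\Err^{\mathrm{CBRS}}(n)$ once $n$ is large enough.
\end{enumerate}
For $\vd=\mathbf{0}$, the inequality $\Err(n)<\Err^{\mathrm{CBRS}}(n)$ holds at all $n>q$ if and only if $\tilde V<V$.
\end{corollary}

\subsection{Implications for CLAR}

\textit{Finite streams.}
Neither proof needs an exact error formula, but the recursion still yields one.
Put $\kappa_k=\prod_{j=q+1}^{n}(1-k\bar h/j)$ for $k=1,2$.
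Iterating Eq.~\eqref{eq:recursion} from the initial values in Eq.~\eqref{eq:initial} gives
\[
\Err(n)=\kappa_1\frac Vq+(1-\kappa_1)\Big(\frac{\tilde V}{q}+\|\vd\|^2\Big)-(\kappa_1-\kappa_2)\Big(1-\frac1q\Big)\|\vd\|^2 .
\]
This is a rearrangement of \cite[Lemma~2]{mahanty2026clar}, where $\kappa_1$ and $\kappa_2$ arise as survival probabilities.

\textit{Warm starts and dependent arrivals.}
The initial contents enter the proof of the limit in Eq.~\eqref{eq:limit} only through two finite numbers.
The limit is therefore the same for any initial contents that have square-integrable gradients and are independent of the later arrivals, such as dependent or duplicated samples left by an earlier task.
Independence of the later arrivals is itself used only to average Eqs.~\eqref{eq:one} and~\eqref{eq:two}.
For the limit, it suffices that each $\vg(x_n)$ is square integrable and that, given the past, $h(x_n)$, $h(x_n)\vg(x_n)$, and $h(x_n)\|\vg(x_n)\|^2$ have the same means as under $\pi$.
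The admitted samples need not then be independent or have law $\tilde\pi$.

\textit{Scope.}
As in \cite{mahanty2026clar}, the gate, the encoders, and the quota are fixed, and the results do not cover the adaptive training of the full network.
The convergence in distribution of the buffer \cite[Lemma~1]{mahanty2026clar} is a separate statement, which we neither use nor reprove.

\section{Conclusion}\label{sec:conclusion}

We proved the replay-gradient error and margin stability theorem of CLAR from a single buffer update.
After centering, an arrival multiplies each of the two transient parts of the error by an explicit factor.
This observation gives the limiting error of ALS-CBRS, the constant error of CBRS, and the critical capacity, without a rejection-sampling representation, a replacement schedule, or a count of surviving entries.
Since the calculation concerns one step at a time, a natural next question is how it changes when the gate drifts during training.

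\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

By Eq.~\eqref{eq:grad}, $\|\nabla\ell(\vv;x)\|\le\max\{w,1\}\|\mathbf{A}\|_{\mathrm{op}}\|z\|^2$ for all $\vv$.
Thus $\vg$ is square integrable under $\pi$ and $\tilde\pi$, and $\J$ can be differentiated under the expectation.
Each stored sample is one of finitely many arrivals, so all expectations below are finite.

\textit{Replay-gradient error.}
The functions $\vf=(\vg-\tilde\vm)/q$ and $u=\|\vf\|^2+2\vd^{\top}\vf-\tilde V/q^2$ have mean zero under $\tilde\pi$, that is,
\begin{equation}
\E_\pi[h\vf]=\mathbf{0},\qquad \E_\pi[hu]=0.
\label{eq:center}
\end{equation}
Squaring $\bar\vg-\vm=\vd+\sum_i\vf(b_i)$ for the contents after $n$ arrivals gives
\begin{equation}
\Err(n)=\frac{\tilde V}{q}+\|\vd\|^2
+\underbrace{\E\sum_i u(b_i)}_{U_n}
+\underbrace{\E\sum_{i\neq j}\vf(b_i)^{\top}\vf(b_j)}_{W_n}.
\label{eq:split}
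\end{equation}
For $n>q$, let $b$ and $b'$ be the contents before and after the arrival of $x=x_n$.
Given $b$ and $x$, each slot is overwritten with probability $h(x)/n$, and no two slots are overwritten together. Hence, for $i\neq j$,
\begin{align}
\E\big[u(b_i')\mid b,x\big]
&=\Big(1-\frac{h(x)}{n}\Big)u(b_i)+\frac{h(x)u(x)}{n},\label{eq:one}\\
\E\big[\vf(b_i')^{\top}\vf(b_j')\mid b,x\big]
&=\Big(1-\frac{2h(x)}{n}\Big)\vf(b_i)^{\top}\vf(b_j)+\frac{h(x)\vf(x)^{\top}}{n}\big(\vf(b_i)+\vf(b_j)\big).\label{eq:two}
\end{align}
Since $x$ is independent of $b$, the last term in each line has mean zero by Eq.~\eqref{eq:center}, and
\begin{equation}
U_n=\Big(1-\frac{\bar h}{n}\Big)U_{n-1},\qquad
W_n=\Big(1-\frac{2\bar h}{n}\Big)W_{n-1}.
\label{eq:recursion}
\end{equation}
As $n\ge2$, both factors lie in $[0,e^{-\bar h/n}]$.
The harmonic series diverges, so $U_n,W_n\to0$, which proves the limit in Eq.~\eqref{eq:limit}.
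If $h\equiv1$, then $\tilde V=V$ and $\vd=\mathbf{0}$, and Eq.~\eqref{eq:center} gives $U_q=W_q=0$ because $x_1,\dots,x_q$ are independent with law $\pi$.
Hence $U_n=W_n=0$ and $\Err^{\mathrm{CBRS}}(n)=V/q$ for all $n\ge q$.

\textit{Margin.}
Both minimizers are interior, so $\nabla\hat\J(\hat\vv)=\mathbf{0}$ and $\nabla\hat\J(\vv^\star)=\nabla\hat\J(\vv^\star)-\nabla\J(\vv^\star)=\bar\vg-\vm$.
With $\vD=\hat\vv-\vv^\star$, the mean value theorem for $t\mapsto\vD^{\top}\nabla\hat\J(\vv^\star+t\vD)$ on $[0,1]$ gives, almost surely,
\[
\mu\|\vD\|^2\le-\vD^{\top}(\bar\vg-\vm)\le\|\vD\|\,\|\bar\vg-\vm\|.
\]
Therefore $|\gamma(\hat\vv)-\gamma(\vv^\star)|=|\psi(z_*)^{\top}\vD|\le\|\psi(z_*)\|\,\|\bar\vg-\vm\|/\mu$.
Squaring and taking expectations proves Eq.~\eqref{eq:margin} for every gate, including $h\equiv1$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:qstar}}\label{app:cor}

Put $L=\tilde V/q+\|\vd\|^2$.
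The first $q$ arrivals are independent with law $\pi$, and $\E_\pi\vf=-\vd/q$, so
\begin{equation}
\Err(q)=\frac Vq,\qquad W_q=\Big(1-\frac1q\Big)\|\vd\|^2 .
\label{eq:initial}
\end{equation}
Thus $W_n\ge0$ for all $n\ge q$, and Eqs.~\eqref{eq:split} and~\eqref{eq:recursion} give, for $n>q$,
\begin{equation}
\Err(n)=\Big(1-\frac{\bar h}{n}\Big)\Err(n-1)+\frac{\bar h}{n}\,(L-W_{n-1})
\le\Big(1-\frac{\bar h}{n}\Big)\Err(n-1)+\frac{\bar h}{n}\,L .
\label{eq:average}
\end{equation}
If $L<V/q$, induction from $\Err(q)=V/q$ shows that $\Err(n)<V/q$ for all $n>q$.
If $L>V/q$, then $\Err(n)>V/q$ for large $n$, because $\Err(n)\to L$.
For $\vd\neq\mathbf{0}$, these two conditions read $q<q^\star$ and $q>q^\star$, which proves (i) and (ii).

For $\vd=\mathbf{0}$, the condition $L<V/q$ reads $\tilde V<V$.
It is then also necessary, since $W_q=0$ and Eq.~\eqref{eq:average} gives $\Err(q+1)-V/q=\bar h(\tilde V-V)/(q(q+1))$.

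Finally, the two expressions in Eq.~\eqref{eq:qstar} agree because
\[
\tilde V+\|\vd\|^2=\E_{\tilde\pi}\|\vg-\vm\|^2=V+\frac{\Cov_\pi\big(h,\|\vg-\vm\|^2\big)}{\bar h}.
\tag*{$\square$}
\]

\end{document}
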